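# The Cost of Truthfulness in Clustering on Edge-Colored Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Max $k$-colored clustering problem when each color is a player who privately knows the weights of its edges. Our main result is that, assuming the Unique Games Conjecture and NP ⊄ P/poly, no polynomial-time truthful-in-expectation mechanism beats the integrality gap of the natural linear programming relaxation. Under the same assumptions, the best truthful ratio is exactly $2/3$ for three colors, and also for graphs of chromatic degree two with any $k\ge3$. Algorithms that ignore incentives achieve $0.67$ in the first case, as we show, and are known to achieve $0.874$ in the second. This separates truthful mechanisms from algorithms, by a constant factor, in a combinatorial auction whose demand queries can be answered in polynomial time. We also show that when the number of colors is unbounded and parallel edges are allowed, no polynomial-time maximal-in-distributional-range mechanism has a constant ratio unless NP = RP.

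## 1 Introduction

An instance of the *Max $k$-colored clustering problem* (Max-$k$-CC) of Angel et al. [2] is a graph in which each edge has a nonnegative weight and a color from $[k]=\{1,\dots,k\}$. A *clustering* is a tuple $(X_1,\dots,X_k)$ of disjoint vertex sets, so vertices may stay uncolored. Let $w_i(X)$ be the weight of the $i$-colored edges with both extremities in $X$. The goal is to maximize the *welfare* $\sum_i w_i(X_i)$, that is, the weight of the *matched* edges. The *chromatic degree* of the graph is the largest number of colors that meet at a vertex.

Angel et al. observe that this is an allocation problem, with the colors as players, the vertices as items and supermodular utilities. They also suggest studying the problem through game theory. We ask how much welfare can be obtained when the colors act strategically.

In our model the edge-colored graph is public, and only player $i$ knows the weights of the $i$-colored edges. A *mechanism* collects reported weights, chooses a random clustering and charges payments. The utility of player $i$ is $w_i(X_i)$ minus its payment. The mechanism is *$\delta$-truthful* if, whatever the others report, a lie raises a player's expected utility by at most $\delta$ times the total true weight of its edges. It is *truthful* (in expectation) if $\delta=0$. It is *$\alpha$-approximate* if its expected welfare on true reports is at least $\alpha$ times the optimum.

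For two colors the problem is solvable in polynomial time [2], so the VCG mechanism is efficient, truthful and optimal. We show that with three colors truthfulness already has a cost.

### 1.1 Related Works and Our Contribution

The ratio $1/e^2$ of [2] was improved in a series of papers, up to the ratio $154/405$ of Crane et al. [6]. In the auction literature the functions $w_i$ are called *graph valuations*. For these, Abraham et al. [1] obtain the ratio $1/2$ from the rounding of Kleinberg and Tardos [15], and their result applies to Max-$k$-CC. They also give a truthful mechanism with ratio $\Omega(1/\log^2 n)$ on $n$ vertices, and ask whether truthful mechanisms can match the best algorithms.

For submodular valuations, truthful-in-expectation mechanisms were separated from algorithms by Dughmi and Vondrák [10] in the value oracle model, and by Dobzinski and Vondrák [9] for succinct inputs. Demand queries are NP-hard for the valuations of [9], whose authors ask for a hardness result in which these queries are easy. They are easy for graph valuations [1]. The communication separation of Assadi et al. [4] concerns XOS valuations. Such arguments cannot work here, because a graph valuation has a short description.

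Our lower bounds in Sections 2 and 3 use the following hypothesis.

> **(H)** The Unique Games Conjecture [13] holds, and NP ⊄ P/poly.

A proof of the conjecture has been announced [19]. We keep it as an explicit assumption.

In Section 2 we prove that, under (H), every integrality gap of the linear program of [2] bounds the ratio of all polynomial-time truthful mechanisms (Theorem 1). For chromatic degree two and $k\ge3$ the bound is $2/3$, and we give a mechanism that attains it (Theorem 2). Without incentives, this case reduces to MAX 2-AND [2] and so has a $0.874$-approximation [5].

In Section 3 we show that, under (H), the best truthful ratio for three colors is also $2/3$, and we give a $0.67$-approximation algorithm (Theorem 3). Thus, under (H), the question of Abraham et al. has a negative answer for three bidders. To our knowledge, this is the first computational separation of truthful-in-expectation combinatorial auctions from algorithms in which demand queries are easy. Our gap is a constant factor, whereas the gap in [9] is polynomial in the number of bidders.

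The linear program always has gap at least $1/2$ by [1], so Theorem 1 does not exclude a truthful $1/2$-approximation for all $k$. We do not decide whether one exists. In Section 4 we show that it cannot be maximal in distributional range, as the mechanism of [1] is. For arbitrary graph valuations and unbounded $k$, polynomial-time mechanisms of this kind have no constant ratio unless NP = RP (Theorem 4). For lower bounds on their deterministic counterparts, see [7].

Several ideas come from earlier work. Accumulating small gains along a chain of valuations is due to Dughmi and Vondrák [10]. Long codes and their decoding follow Khot et al. [14], and Raghavendra [20] converts semidefinite gaps into hardness for algorithms. Our advice argument is in the style of Ko [16]. The set system of Section 4 is a variant of Feige's [11], which was used against truthful public projects in [9].

## 2 A Lower Bound for Truthful Mechanisms

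Let $H=(V,E)$ be a weighted instance with $k$ colors. Let $E_i$ be its $i$-colored edges and $V_i$ the set of their extremities. The relaxation of [2] is

$$\mathrm{LP}(H)=\max\Big\{\sum_{i}\sum_{e=[u,v]\in E_i}w_e\min(x_{ui},x_{vi})\ :\ x\ge0,\ \ \sum_i x_{vi}=1\ \text{ for all }v\Big\}.$$

We fix $H$ with $\sum_e w_e=1$, and a ratio $\alpha\le 1$ such that
$$\Delta:=\alpha\,\mathrm{LP}(H)-\mathrm{OPT}(H)>0 .$$

We will compose $H$ with many unique games. The weights of a player disclose good labelings of some of these games, and we let the player forget them one at a time. Each step raises its utility in proportion to the non-linearity of the set it receives. The total increase is bounded, so this set is usually almost linear. An almost linear set either looks constant, and then does no better than an integral solution of $H$, or reveals a labeling of a forgotten game.

**Notation.** Let $g$ be a function of independent random variables $Y=(Y_1,\dots,Y_R)$, and let $g=\sum_{S\subseteq[R]}g_S$ be its orthogonal (Efron–Stein) decomposition [18, Chapter 8]. Put
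$$\mathrm{lin}_j(g)=\|g_{\{j\}}\|_2^2=\operatorname{Var}\big(\mathbb E[g\mid Y_j]\big),\qquad \mathrm{nl}(g)=\sum_{|S|\ge2}\|g_S\|_2^2 .$$
Then $\operatorname{Var}g=\sum_j\mathrm{lin}_j(g)+\mathrm{nl}(g)$. If $Y'$ is obtained by resampling each $Y_j$ independently with probability $1/2$, then
$$\mathbb E[g(Y)g(Y')]=\sum_S2^{-|S|}\|g_S\|_2^2\le\tfrac12\mathbb E[g^2]+\tfrac12(\mathbb Eg)^2-\tfrac14\mathrm{nl}(g).\tag{1}$$

**Lemma 1.** *For every $\eta\in(0,1)$ there is $\tau\in(0,1)$, depending only on $\eta$, with the following property. If $g$ takes values in $[0,1]$, $\mathrm{nl}(g)\le\tau$, and $\mathrm{lin}_j(g)\le\tau$ for all $j$, then $\operatorname{Var}g\le\eta$.*

*Proof.* Let $n=\lceil16/\eta\rceil$, $\rho=\eta/(4n)$ and $\tau=(\rho/16)^n/8$. Suppose that $\operatorname{Var}g>\eta$. Then $\sum_j\mathrm{lin}_j(g)>\eta/2=2n\rho$, and every term is at most $\rho$. So we can greedily form $n$ disjoint groups of indices, each with total $\mathrm{lin}$-value in $[\rho,2\rho]$.

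Let $\tilde Y$ be an independent copy of $Y$, and put $d_j=g_{\{j\}}(Y_j)-g_{\{j\}}(\tilde Y_j)$. These variables are independent and symmetric, and $|d_j|\le1$. The sum $D$ over one group satisfies $2\rho\le\mathbb ED^2\le4\rho\le1$, and hence
$$\mathbb ED^4\le\mathbb ED^2+3(\mathbb ED^2)^2\le4\,\mathbb ED^2 .$$
The Paley–Zygmund inequality gives $\Pr[D^2\ge\rho]\ge\mathbb ED^2/16\ge\rho/8$. By symmetry, $\Pr[D\ge\sqrt\rho\,]\ge\rho/16$.

The sum of the ungrouped $d_j$ is nonnegative with probability at least $1/2$. Therefore $\sum_jd_j\ge n\sqrt\rho\ge2$ with probability at least $4\tau$. Since $g(Y)-g(\tilde Y)\le1$, on this event the function $h=\sum_{|S|\ge2}g_S$ satisfies $|h(Y)-h(\tilde Y)|\ge1$. Thus $2\,\mathrm{nl}(g)=\mathbb E(h(Y)-h(\tilde Y))^2\ge4\tau$, a contradiction. ∎

The next lemma serves only to make our graph simple.

**Lemma 2.** *For every $\zeta>0$ there are an integer $Q$ and a coloring of the edges of the complete graph on $[Q]$ with $k$ colors such that, for every color $i$ and all $Z,Z'\subseteq[Q]$, a uniform ordered pair $(c,c')$ of color $i$ satisfies*
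$$\big|\Pr[c\in Z,\ c'\in Z']-|Z||Z'|/Q^2\big|\le\zeta .$$

*Proof.* Color the edges independently and uniformly. Apply Hoeffding's inequality and a union bound over the $k4^Q$ triples $(i,Z,Z')$. With positive probability, every $Z\times Z'$ contains $|Z||Z'|/k\pm O(Q^{3/2})$ ordered pairs of each color. Take $Q$ large. ∎

**Unique games.** A unique game is a bipartite graph without isolated vertices, with a permutation $\pi_{ab}$ of $[R]$ on each edge $(a,b)$. The *value* of a labeling $\lambda$ of its vertices by $[R]$ is the fraction of edges with $\pi_{ab}(\lambda(a))=\lambda(b)$. The Unique Games Conjecture states that for every $\varepsilon\in(0,1/2)$ there is $R$ for which it is NP-hard to distinguish the following cases. A *yes-game* has a labeling of value at least $1-\varepsilon$. In a *no-game*, every labeling has value at most $\varepsilon$.

**The parameters.** Let $C=k|V|$. We choose, in this order:

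- a positive rational $\eta\le\Delta/(8C)$, and $\tau$ from Lemma 1;
- an integer $L$ such that $\zeta:=1/L\le\eta\tau\Delta/(232k)$, and $Q$ from Lemma 2;
- $N=k(L+L^2)$, and a partition of $[N]$ into sets $I_1,\dots,I_k$ of size $L+L^2$;
- a positive rational $\varepsilon\le\min\{\Delta/(8N),\ \Delta\tau^2/(8C)\}$, and the corresponding $R$.

All of them are constants that depend only on $H$ and $\alpha$.

Let $x$ be a rational optimal solution of $\mathrm{LP}(H)$, and let $\Omega$ be a set whose size is a common denominator of its entries. For each $v$, partition $\Omega$ into sets $\Omega_{vi}$ of density $x_{vi}$. For each $e=[u,v]\in E_i$, choose a permutation $\sigma_e$ of $\Omega$ such that $\Omega_{ui}\cap\sigma_e^{-1}(\Omega_{vi})$ has density $\min(x_{ui},x_{vi})$.

**The graph.** Let $\Gamma_1,\dots,\Gamma_N$ be yes-games. The game $\Gamma_s$ has sides $A_s,B_s$ and a labeling $\lambda_s$ of value at least $1-\varepsilon$. Put
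$$A=\prod_sA_s,\qquad B=\prod_sB_s,\qquad P=[R]^N .$$
A random pair $(a,b)\in A\times B$ consists of independent uniform edges $(a_s,b_s)$ of the $N$ games. Expectations over $a$, or over $b$ given $a$, refer to this distribution. Acting in each coordinate, we obtain permutations $\pi_{ab}$ of $P$ and points $\lambda(a),\lambda(b)\in P$.

A *table* is a map $\xi:P\to\Omega$. The permutations $\sigma_e$ act on tables entry by entry. The table $\xi^{ab}$ is defined by $\xi^{ab}(\pi_{ab}(p))=\xi(p)$. For $t\in[N]$, the *$t$-slices* of $\xi$ are its restrictions to the $R$ sets $\{p:p_t=j\}$.

The graph $G$ has vertex set $V\times B\times\Omega^P\times[Q]$. We join $(u,b,\xi,c)$ and $(v,b',\xi',c')$ by an edge of color $i$ when $u,v\in V_i$ and $\{c,c'\}$ is an edge of color $i$ in Lemma 2. We allow $u=v$. This graph is simple, has polynomial size, and has chromatic degree at most that of $H$.

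**The weights.** A *state* of player $i$ is a sequence $T$ of distinct elements of $I_i$, of length between $1$ and $L+1$. It lists the games that the player has forgotten. Its last element is its *direction*. Put
$$P_T(a)=\{p\in P:\ p_s=\lambda_s(a_s)\text{ for all }s\in I_i\setminus T\}.$$

Given $a$, we *generate a point from* $(v,\xi)$ as follows. We resample the entries of $\xi$ outside $P_T(a)$ to get a table $\tilde\xi$, draw $b$ given $a$, and output $(v,b,\tilde\xi^{ab})$.

We use two kinds of experiments. Each begins by drawing $a$ and an independent uniform table $\xi$.

- *The experiment of an edge $e=[u,v]\in E_i$* generates, independently, a point from $(u,\xi)$ and a point from $(v,\sigma_e\xi)$.
- *The experiment of a vertex $v\in V_i$* forms $\xi'$ by resampling each $t$-slice of $\xi$ independently with probability $1/2$, where $t$ is the direction of $T$. It then generates, independently, a point from $(v,\xi)$ and a point from $(v,\xi')$.

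In both cases we append to the two points a uniform ordered pair $(c,c')$ of color $i$. The result is an $i$-colored edge of $G$. The weight function $w_T$ is the sum of these distributions, with coefficient $w_e$ for the experiment of $e$ and coefficient $\eta$ for each vertex experiment. Its total weight is at most $1+\eta|V|\le2$. It is computable in polynomial time from the games and the labelings $\lambda_s$ with $s\in I_i\setminus T$.

For a set $X$ of vertices of $G$, define three functions from tables to $[0,1]$:
$$F_{v,b}(\xi)=\Pr_{c\in[Q]}[(v,b,\xi,c)\in X],\qquad f_{v,a}(\xi)=\mathbb E_{b\mid a}F_{v,b}(\xi^{ab}),\qquad g^T_{v,a}=\mathbb E\big[f_{v,a}\ \big|\ \xi|_{P_T(a)}\big].$$
If $c$ and $c'$ were independent and uniform, the weight inside $X$ would be
$$W_T(X)=\sum_{e=[u,v]\in E_i}w_e\,\mathbb E\big[g^T_{u,a}(\xi)\,g^T_{v,a}(\sigma_e\xi)\big]+\eta\sum_{v\in V_i}\mathbb E\big[g^T_{v,a}(\xi)\,g^T_{v,a}(\xi')\big].\tag{2}$$
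Conditioning on the two points and applying Lemma 2, we get
$$|w_T(X)-W_T(X)|\le2\zeta .\tag{3}$$
We evaluate $\mathrm{lin}_j(g^T_{v,a})$ and $\mathrm{nl}(g^T_{v,a})$ with respect to the slices in the direction of $T$. We write
$$\nu_T(X)=\sum_{v\in V_i}\mathbb E_a\,\mathrm{nl}(g^T_{v,a}).$$

**Lemma 3.** *For any states of the players, some clustering has welfare at least $(1-2N\varepsilon)\mathrm{LP}(H)$.*

*Proof.* Give the vertex $(v,b,\xi,c)$ the color $i$ for which $\xi(\lambda(b))\in\Omega_{vi}$. Consider the experiment of $e=[u,v]\in E_i$, and let $b,b'$ be the two elements of $B$ that it draws. With probability at least $1-2N\varepsilon$, and independently of $\xi$, we have $\pi_{ab}(\lambda(a))=\lambda(b)$ and $\pi_{ab'}(\lambda(a))=\lambda(b')$.

The entry at $\lambda(a)$ is not resampled, since $\lambda(a)\in P_T(a)$. So on this event the edge is matched whenever $\xi(\lambda(a))\in\Omega_{ui}\cap\sigma_e^{-1}(\Omega_{vi})$. This has probability $\min(x_{ui},x_{vi})$. ∎

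The following lemma is the key step. We write $Tt$ for the state $T$ followed by $t$.

**Lemma 4.** *Let $T$ be a state of player $i$ of length at most $L$, and let $t$ be uniform in $I_i\setminus T$. Every vertex set $X$ satisfies*
$$\mathbb E_t\,w_{Tt}(X)\ge w_T(X)+\tfrac\eta4\,\nu_T(X)-8\zeta .$$

*Proof.* Fix $v$ and $a$, and put $h_t=g^{Tt}_{v,a}-g^T_{v,a}$. Among the coordinates in $I_i\setminus T$, a point of $P_{Tt}(a)\setminus P_T(a)$ differs from $\lambda(a)$ exactly at $t$. Hence these sets are disjoint for different $t$. Given $\xi|_{P_T(a)}$, the functions $h_t$ are therefore independent and have mean zero. So they are orthogonal.

Also $\langle f_{v,a},h_t\rangle=\|h_t\|_2^2$, because $h_t$ is a difference of nested conditional expectations of $f_{v,a}$. Bessel's inequality gives $\sum_t\|h_t\|_2^2\le1$. There are at least $L^2$ choices of $t$, so $\mathbb E_t\|h_t\|_2\le\zeta$.

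In the expression (2) for $W_{Tt}(X)$, replace every $g^{Tt}$ by $g^T$. All the functions take values in $[0,1]$, each of $\xi,\sigma_e\xi,\xi'$ is uniform given $a$, and the coefficients sum to at most $2$. So the replacement changes the expression by at most $4\zeta$ on average over $t$.

After the replacement, the edge terms equal those of $W_T(X)$. The vertex terms resample $t$-slices. Since $t\notin T$, the whole set $P_T(a)$ lies in the single $t$-slice $\{p:p_t=\lambda_t(a_t)\}$. This slice is kept with probability $1/2$ and resampled otherwise. Given $a$, the term of $v$ is thus
$$\tfrac12\mathbb E\big[(g^T_{v,a})^2\big]+\tfrac12\big(\mathbb Eg^T_{v,a}\big)^2 .$$
By (1), this exceeds the corresponding term of $W_T(X)$ by at least $\mathrm{nl}(g^T_{v,a})/4$. Hence $\mathbb E_tW_{Tt}(X)\ge W_T(X)+\frac\eta4\nu_T(X)-4\zeta$. Two applications of (3) finish the proof. ∎

From now on, let $\mathcal M$ be a $\zeta$-truthful $\alpha$-approximate mechanism. A *random state* of a player has a uniform length in $[L]$ and is uniform among the states of that length. We draw independent random states $T_1,\dots,T_k$, and let $(X_1,\dots,X_k)$ be the output of $\mathcal M$ on $G$ with the reports $w_{T_1},\dots,w_{T_k}$.

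**Lemma 5.** *For every player $i$, we have $\mathbb E\,\nu_{T_i}(X_i)\le56\zeta/\eta$.*

*Proof.* Fix the states of the other players. Let $X^T$ be the random set that player $i$ receives when it reports $w_T$. Let $U(T)$ be its expected utility when this report is true. A player with true weights $w_{T'}$ may report $w_T$, so
$$U(T')\ge U(T)+\mathbb E\big[w_{T'}(X^T)-w_T(X^T)\big]-2\zeta .\tag{4}$$
In particular, $U(T)-U(T')\le4$ for all states $T,T'$.

Draw a uniform state of length $L+1$, and let $T^{(\ell)}$ be its prefix of length $\ell$. Given $T^{(\ell)}$, the next index is uniform in $I_i\setminus T^{(\ell)}$ and independent of $X^{T^{(\ell)}}$. By (4) and Lemma 4,
$$\mathbb E\,U(T^{(\ell+1)})-\mathbb E\,U(T^{(\ell)})\ge\tfrac\eta4\,\mathbb E\,\nu_{T^{(\ell)}}\big(X^{T^{(\ell)}}\big)-10\zeta .$$
Average over $\ell\in[L]$. The left side telescopes to at most $4/L=4\zeta$. Hence $\frac\eta4\mathbb E\,\nu_{T_i}(X_i)\le14\zeta$. ∎

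For $v\in V_i$, write $g_{i,v,a}$ for the function $g^{T_i}_{v,a}$ of the set $X_i$. Call it *heavy* if $\mathrm{lin}_j(g_{i,v,a})>\tau$ for some $j$. The probabilities below are over the states, the coins of $\mathcal M$ and $a$.

**Lemma 6.** *We have $\sum_i\sum_{v\in V_i}\Pr[g_{i,v,a}\text{ is heavy}]\ge\Delta/4$.*

*Proof.* Fix the states, the output and $a$. Let $m_{vi}$ be the probability that $(v,b,\xi,c)\in X_i$, for $b$ drawn given $a$ and uniform $\xi,c$. This is the mean of $g_{i,v,a}$. The sets $X_i$ are disjoint, so $\sum_im_{vi}\le1$. Coloring the vertices of $H$ independently with these probabilities shows that
$$\sum_i\sum_{e=[u,v]\in E_i}w_e\,m_{ui}m_{vi}\le\mathrm{OPT}(H).$$
By the Cauchy–Schwarz inequality,
$$\mathbb E_\xi\big[g_{i,u,a}(\xi)\,g_{i,v,a}(\sigma_e\xi)\big]\le m_{ui}m_{vi}+\tfrac12\big(\operatorname{Var}g_{i,u,a}+\operatorname{Var}g_{i,v,a}\big).$$
The vertex terms of (2) add up to at most $C\eta$ over all players. Using (3), the expected welfare is therefore at most
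$$\mathrm{OPT}(H)+C\eta+2k\zeta+\sum_i\sum_{v\in V_i}\mathbb E\operatorname{Var}g_{i,v,a}.$$

Lemma 1 gives $\operatorname{Var}g\le\eta+\mathrm{nl}(g)/\tau+\mathbf 1[g\text{ is heavy}]$. Let $\Sigma$ be the sum in the statement. By Lemma 5, the expected welfare is at most
$$\mathrm{OPT}(H)+2C\eta+\frac{58k\zeta}{\eta\tau}+\Sigma\ \le\ \mathrm{OPT}(H)+\frac\Delta2+\Sigma .$$
By Lemma 3 it is at least $\alpha(1-2N\varepsilon)\mathrm{LP}(H)\ge\mathrm{OPT}(H)+3\Delta/4$. ∎

Heavy functions let us label a game whose labeling was not given to the mechanism.

**Algorithm Decode**

1. Draw the random states, and a uniform pair $(i,v)$ with $v\in V_i$. Let $t$ be the direction of $T_i$.
2. Run $\mathcal M$, and compute the functions $F_{v,b}$ and $f_{v,a}$ of the set $X_i$.
3. For every $s\ne t$, draw a uniform edge $(a_s,b_s)$ of $\Gamma_s$. Each $a_t\in A_t$ now determines some $a\in A$, and each $b_t\in B_t$ determines some $b\in B$.
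4. Label the vertices of $\Gamma_t$ independently. Give $a_t$ the label $j$ with probability at least $\mathrm{lin}_j(f_{v,a})$, and give $b_t$ the label $j$ with probability at least $\mathrm{lin}_j(F_{v,b})$.

Here $\mathrm{lin}_j$ refers to the $t$-slices. Step 4 is possible because the $\mathrm{lin}$-values of a function into $[0,1]$ sum to at most $1$.

**Lemma 7.** *Decode does not use $\lambda_t$. With probability at least $\varepsilon$, it returns a labeling of $\Gamma_t$ of value greater than $\varepsilon$.*

*Proof.* The index $t$ lies in $T_i$, and in no set $I_{i'}$ with $i'\neq i$. So no report depends on $\lambda_t$.

The map $\xi\mapsto\xi^{ab}$ sends the $t$-slice $j$ to the $t$-slice $\pi_{a_tb_t}(j)$. Since $\mathrm{lin}_j$ is convex,
$$\mathrm{lin}_j(f_{v,a})\le\mathbb E_{b\mid a}\,\mathrm{lin}_{\pi_{a_tb_t}(j)}(F_{v,b}).$$
The conditional expectation of $g_{i,v,a}$ given slice $j$ equals that of $f_{v,a}$ given the part of slice $j$ inside $P_{T_i}(a)$. Hence $\mathrm{lin}_j(g_{i,v,a})\le\mathrm{lin}_j(f_{v,a})$. By Lemma 6, the expected value of the labeling is at least
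$$\mathbb E\sum_j\mathrm{lin}_j(f_{v,a})\,\mathrm{lin}_{\pi_{a_tb_t}(j)}(F_{v,b})\ \ge\ \mathbb E\sum_j\mathrm{lin}_j(g_{i,v,a})^2\ \ge\ \frac{\tau^2\Delta}{4C}\ \ge\ 2\varepsilon .$$
The value is at most $1$, so it exceeds $\varepsilon$ with probability at least $\varepsilon$. ∎

**Theorem 1.** *Assume (H). Let $H$ be a fixed instance with $k$ colors and positive total weight, and let $\alpha>\mathrm{OPT}(H)/\mathrm{LP}(H)$. There is $\delta>0$ such that no polynomial-time $\delta$-truthful mechanism is $\alpha$-approximate for Max-$k$-CC. This holds even on simple graphs whose chromatic degree is at most that of $H$.*

*Proof.* Take $\delta=\zeta$, and suppose that such a mechanism $\mathcal M$ exists. Then Decode runs in polynomial time. We implement it with polynomially many fair coins, keeping its success probability at least $\varepsilon/2$. Truncation gives the same conclusion if $\mathcal M$ only runs in expected polynomial time.

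Fix a labeling of value at least $1-\varepsilon$ for every yes-game with an $n$-bit description. Let $\mathcal Y$ be any nonempty set of these games, and draw $\Gamma_1,\dots,\Gamma_N$ independently and uniformly from $\mathcal Y$. Lemma 7 holds for every outcome. So we can fix the coins of Decode and keep success probability at least $\varepsilon/2$ over the games. This fixes $t$, since Step 1 does not look at the games. By averaging again, we can also fix the games $\Gamma_s$ with $s\ne t$, together with their labelings.

Since $\lambda_t$ is not used, what remains is a circuit of size polynomial in $n$ whose only input is $\Gamma_t$. It finds a labeling of value greater than $\varepsilon$ for at least an $\varepsilon/2$ fraction of $\mathcal Y$.

Start with the set of all $n$-bit yes-games, remove those handled by this circuit, and repeat. After $O(n/\varepsilon)$ rounds no game is left. Accept a game if one of the resulting circuits finds a labeling of value greater than $\varepsilon$. This accepts every yes-game and rejects every no-game. With the Unique Games Conjecture we get NP ⊆ P/poly, contrary to (H). ∎

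The proof does not require the payments to be nonnegative, individually rational or efficiently computable.

**Corollary 1.** *Assume (H). For $k\ge3$ and constant $\alpha>2/3$, no polynomial-time truthful mechanism is $\alpha$-approximate, even on simple graphs of chromatic degree two.*

*Proof.* Let $H$ be a triangle whose edges have three different colors and weight $1/3$. Then $\mathrm{OPT}(H)=1/3$. Splitting each vertex equally between its two colors gives $\mathrm{LP}(H)\ge1/2$. ∎

### 2.1 Graphs of Chromatic Degree Two

A mechanism is *maximal in distributional range* (MIDR) if, for each public graph, it fixes a set of distributions over clusterings, and samples from one that maximizes the expected reported welfare. With VCG payments such a mechanism is truthful [8].

We match Corollary 1 with an MIDR mechanism. As in the method of Lavi and Swamy [17], we control exactly the probability that each edge is matched. We break ties with a random order of the colors, as in [6].

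**Theorem 2.** *On graphs of chromatic degree two, with any number of colors, there is a polynomial-time truthful $2/3$-approximate mechanism. Under (H), this ratio is optimal for every $k\ge3$.*

*Proof.* Give every vertex a list of two colors that contains the colors of its edges, adding dummy colors if needed. A vertex that receives a dummy color stays uncolored. Consider the fractional solutions $x$ supported on these lists.

If $x$ is half-integral, define a random clustering as follows. Draw a uniform order of the colors. Independently, make each color *active* with probability $2/3$.

- A vertex with $x_{vi}=1$ gets color $i$ if $i$ is active, and stays uncolored otherwise.
- A vertex split equally between two colors gets the earlier one.

These distributions form the range, which depends only on the public graph.

Let $e=[u,v]$ have color $i$, and let the lists of $u$ and $v$ be $\{i,j\}$ and $\{i,j'\}$. The probability that $e$ is matched is given in the following table.

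| $(x_{ui},x_{vi})$ | $j\ne j'$ | $j=j'$ |
|---|---|---|
| $(1,1)$ | $2/3$ | $2/3$ |
| $(1,\frac12)$ or $(\frac12,1)$ | $1/3$ | $1/3$ |
| $(\frac12,\frac12)$ | $1/3$ | $1/2$ |
| some entry is $0$ | $0$ | $0$ |

In every case it equals
$$\phi_e(x)=\tfrac23\min(x_{ui},x_{vi})+\tfrac13\,\mathbf 1[j=j']\,\min(x_{ui},x_{vi},x_{uj},x_{vj}).$$
We maximize the concave function $\Phi=\sum_ew_e\phi_e$ over the fractional solutions by linear programming. Let $x$ be a maximizer.

For $\theta\in(0,1)$, obtain $x^\theta$ by applying to each entry of $x$ the map
$$r_\theta(s)=\tfrac12\big(\mathbf 1[s>\theta]+\mathbf 1[s\ge1-\theta]\big).$$
Since $r_\theta(s)+r_\theta(1-s)=1$, the point $x^\theta$ is feasible and half-integral. The map $r_\theta$ is nondecreasing, so it commutes with minima. For uniform $\theta$ we have $\mathbb E\,r_\theta(s)=s$, and hence $\mathbb E\,\Phi(x^\theta)=\Phi(x)$. Thus one of the polynomially many points $x^\theta$ maximizes $\Phi$. Sampling from its distribution is an MIDR rule.

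At the integral point of an optimal clustering, $\Phi$ equals $2/3$ of the optimum. This proves the ratio. Optimality is Corollary 1. ∎

## 3 Three Colors

In this section the chromatic degree is arbitrary, and parallel edges may be present.

**Theorem 3.** *Max-3-CC has a deterministic polynomial-time truthful $2/3$-approximate mechanism. Under (H), no polynomial-time truthful mechanism has a larger constant ratio. Without truthfulness, Max-3-CC has a randomized polynomial-time $0.67$-approximation algorithm.*

*Proof.* The mechanism solves the instance exactly for each pair of colors, using the algorithm of [2], and returns the best of the three solutions. It maximizes the welfare over the clusterings that use at most two colors, so VCG payments make it truthful. The two best colors of an optimal clustering carry at least $2/3$ of its welfare. (This is the ratio $2/k$ that [2] obtains through independent sets.) The lower bound is Corollary 1.

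For the algorithm, we use the following semidefinite relaxation. It has a unit vector $y_0$ and vectors $y_{vi}$, subject to
$$\sum_iy_{vi}=y_0,\qquad y_{vi}\cdot y_{vj}=0\ \ (i\ne j),\qquad y_{ui}\cdot y_{vj}\ge0\ \text{ for all }u,v,i,j .$$
It maximizes $\sum_ew_ez_e$, where $z_e=y_{ui}\cdot y_{vi}$ for an $i$-colored edge $e=[u,v]$. Put $x_{vi}=y_{vi}\cdot y_0$. Then $\sum_ix_{vi}=1$ and $0\le z_e\le\min(x_{ui},x_{vi})$. We fix such an edge, write $z=z_e$, and consider three roundings.

*First rounding.* Give all vertices the same uniformly random color. The edge is matched with probability $1/3$.

*Second rounding* [1,15]. Repeatedly draw a uniform color $j$ and a uniform threshold in $[0,1]$, and give color $j$ to every uncolored vertex $v$ with $x_{vj}$ above the threshold. The first round that colors $u$ or $v$ gives color $i$ to both with probability
$$\frac{\min(x_{ui},x_{vi})}{\sum_j\max(x_{uj},x_{vj})}\ \ge\ \frac z{2-z}.$$

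*Third rounding.* Each vertex $v$ independently discards one color, choosing $j$ with probability at most $\max(0,1-2x_{vj})$. This is possible because these three bounds sum to at least $1$. Both $u$ and $v$ keep color $i$ with probability at least $\min(1,4z^2)$.

At each vertex, add the vector of the discarded color to one of the other two. Call the resulting vectors $y'_{vj}$. For the two kept colors, the vectors $s_{vj}=2y'_{vj}-y_0$ are opposite unit vectors. Draw a random hyperplane through the origin, and give $v$ the color $j$ for which $s_{vj}$ is on the same side as $y_0$.

In their analysis of MAX DICUT, Goemans and Williamson [12] prove that three unit vectors $y_0,s,s'$ lie on the same side with probability at least $0.796\,(y_0+s)\cdot(y_0+s')/4$. If $u$ and $v$ both keep $i$, this bound is $0.796\,y'_{ui}\cdot y'_{vi}\ge0.796\,z$.

We use the three roundings with probabilities $7/20$, $9/20$ and $1/5$. For $z>0$, the edge is matched with probability at least $z\,\psi(z)$, where
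$$\psi(z)=\frac7{60z}+\frac9{20(2-z)}+0.1592\,\min(1,4z^2).$$
For $z\ge1/2$, the Cauchy–Schwarz inequality gives
$$\psi(z)\ge\tfrac12\Big(\sqrt{7/60}+\sqrt{9/20}\Big)^2+0.1592>0.671 .$$
On $(0,1/2]$ the function $\psi$ is convex, with $\psi(0.4)>0.6748$ and $-0.044<\psi'(0.4)<0$. Its tangent at $0.4$ shows that $\psi>0.6704$ on this interval. The margin above $0.67$ absorbs the error in solving the semidefinite program. ∎

## 4 A Reduction from Label Cover for MIDR Mechanisms

In this section the number of colors is part of the input, and every pair of vertices carries one edge of each color. Each player can thus report an arbitrary graph valuation, as in [1].

**Theorem 4.** *In this setting, unless NP = RP, no polynomial-time MIDR mechanism is $\alpha$-approximate for any constant $\alpha>0$.*

We again follow a chain of instances along which a bounded quantity increases. An MIDR mechanism lets us change the weights of all players at once, so no unique games are needed. We may assume that $\alpha\le1$ is rational. Put
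$$\beta=\alpha/5,\qquad J=\lfloor2/\beta\rfloor+1,\qquad d=\lceil J/\beta\rceil,\qquad\varepsilon=\beta/(dJ)^2,\qquad K=4d^J/\beta^2 .$$

A Label Cover instance is a biregular bipartite graph with sides $A,B$, two alphabets $\Sigma_A,\Sigma_B$, and a map $\pi_{ab}:\Sigma_B\to\Sigma_A$ on each edge. A labeling $\lambda$ satisfies the edge $(a,b)$ if $\pi_{ab}(\lambda(b))=\lambda(a)$. For suitable constant alphabets, it is NP-hard to distinguish *yes-instances*, in which some labeling satisfies all edges, from *no-instances*, in which none satisfies more than an $\varepsilon$ fraction [3,11,21].

**The set system.** The universe $\mathcal U$ consists of the tuples $(a,b_1,\dots,b_d,\xi)$, where $a\in A$, each $b_i$ is a neighbor of $a$, and $\xi:\Sigma_A\to[d]$. Let $\mu$ be its uniform measure. For each index $(i,b,j)$ in $\mathcal C=[d]\times B\times\Sigma_B$, put
$$S_{i,b,j}=\{(a,b_1,\dots,b_d,\xi):\ b_i=b,\ \ \xi(\pi_{ab}(j))=i\}.$$
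Each of these sets has measure $1/(d|B|)$. If $\lambda$ satisfies all edges, the sets $S_{i,b,\lambda(b)}$ partition $\mathcal U$. We call their indices *planted*.

**Lemma 8.** *Consider a no-instance and a finite family of functions $f_c:\mathcal U\to[0,1]$ with $\sum_cf_c\le1$. Suppose that each $f_c$ vanishes outside a set $S(c)$ of the system, and let $m_c$ be its mean on $S(c)$. Several functions may share a set. Put*
$$\Psi=\sum_c\mu(S(c))\,m_c^2,\qquad\hat\Psi=\sum_c\mathbb E_\mu f_c^2 .$$
*Then $\Psi\le3\beta+K(\hat\Psi-\Psi)$.*

*Proof.* Call $c$ *large* if $m_c\ge\beta$. Let $\mathcal F\subseteq\mathcal C$ be the set of indices of the sets $S(c)$ with $c$ large. Let $M(y)$ be the number of indices in $\mathcal F$ whose set contains $y$.

The functions that are not large contribute at most $\beta\sum_c\mathbb Ef_c\le\beta$ to $\Psi$. The large ones contribute at most $\sum_{c\text{ large}}\mathbb Ef_c\le\mu(M\ge1)$.

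If $M(y)\ge J$, then some large $c$ with $y\in S(c)$ has $f_c(y)\le1/J<\beta/2$. Therefore
$$\hat\Psi-\Psi=\sum_c\mathbb E\big[\mathbf 1_{S(c)}(f_c-m_c)^2\big]\ge\tfrac{\beta^2}4\,\mu(M\ge J).$$
It remains to prove that
$$\mu(M\ge1)\le d^J\mu(M\ge J)+2\beta .\tag{5}$$

Let $\Lambda_{i,b}=\{j:(i,b,j)\in\mathcal F\}$. We sort the tuples $(a,b_1,\dots,b_d)$ into three cases.

*First case: some $\xi$ gives $M\ge J$.* Membership in $J$ given sets depends on at most $J$ entries of $\xi$. So at least a $d^{-J}$ fraction of all $\xi$ give $M\ge J$. Such tuples therefore have measure at most $d^J\mu(M\ge J)$.

Outside this case, taking $\xi$ constant shows that $|\Lambda_{i,b_i}|<J$ for all $i$.

*Second case: the first case fails, and the sets $\pi_{ab_i}(\Lambda_{i,b_i})$ are pairwise disjoint.* Then a single $\xi$ achieves all the memberships at once, so $\sum_i|\Lambda_{i,b_i}|<J$. Hence at most a $J/d\le\beta$ fraction of all $\xi$ give $M\ge1$.

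*Third case: for some $i\ne i'$, the lists $\Lambda_{i,b_i}$ and $\Lambda_{i',b_{i'}}$ have size less than $J$ and intersecting projections.* Fix $i$ and $i'$, and let $p$ be the probability of this event. Label each $b$ with a random element of $\Lambda_{i,b}$. Label each $a$ by choosing a random neighbor $b'$ and projecting a random element of $\Lambda_{i',b'}$. Use an arbitrary label when a list is empty. This labeling satisfies at least a $p/J^2$ fraction of the edges in expectation, so $p\le J^2\varepsilon$. The third case thus has measure at most $d^2J^2\varepsilon=\beta$.

Adding the three contributions gives (5). ∎

**The instances.** Let $Q=\lceil(2K+1)/\beta\rceil$ and $L=Q+1$. Choose sets $(S'_c)_{c\in\mathcal C}$ such that $d|B|$ of them form an arbitrary partition of $\mathcal U$ into equal parts, and the others are empty. The vertex set is $\mathcal U^L\times[Q]$, and we denote its size by $n$. The set of colors is $\mathcal C^L$.

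For $\ell\in[L]$, the *blocks* of the color $(c_1,\dots,c_L)$ in the instance $w^\ell$ are the nonempty sets
$$\{y_1\}\times\dots\times\{y_{\ell-1}\}\times S_{c_\ell}\times S'_{c_{\ell+1}}\times\dots\times S'_{c_L}\times[Q],\qquad y_s\in S_{c_s}\ \text{ for }s<\ell .$$
The color puts weight $2/(n|Z|)$ on each pair inside a block $Z$, and weight zero elsewhere. The instance $\hat w^\ell$ is defined in the same way, except that the factor $S_{c_\ell}$ is also split into singletons.

For a clustering $X$, put
$$\Psi_\ell(X)=\sum_c\ \sum_{Z\text{ a block of }c}\frac{|X_c\cap Z|^2}{n|Z|},$$
and define $\hat\Psi_\ell(X)$ likewise from the blocks of $\hat w^\ell$. The blocks of one color are disjoint and have size at least $Q$. Hence the welfare $w^\ell(X)$ lies between $\Psi_\ell(X)-1/Q$ and $\Psi_\ell(X)$. The same relation holds between $\hat w^\ell$ and $\hat\Psi_\ell$. Also $\Psi_\ell\le\hat\Psi_\ell\le1$, the first inequality by convexity.

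*Proof of Theorem 4.* Suppose that such a mechanism exists. We run it after a uniformly random renaming of the vertices and of the colors. Let $X(w)$ be its output on $w$, and let $U(w)=\mathbb E\,w(X(w))$. Isomorphic instances have the same value of $U$. The MIDR property, applied to each renaming, gives
$$U(w')\ge\mathbb E\,w'(X(w))\qquad\text{for all }w,w'.\tag{6}$$
In particular, $U$ is nondecreasing in the weights.

Our test computes $X=X(w^\ell)$ for each $\ell\in[Q]$. It accepts if, for some $\ell$,
$$\Psi_\ell(X)-K\big(\hat\Psi_\ell(X)-\Psi_\ell(X)\big)>3\beta .\tag{7}$$

*No-instances.* Partition the vertices into cells of equal size by fixing $y_1,\dots,y_{\ell-1}$ and the parts $S'$ that contain $y_{\ell+1},\dots,y_L$. Every block of $w^\ell$ lies in one cell, and a color has at most one block in each cell.

Fix a cell and a color $c$ that has a block in it. For $y\in S_{c_\ell}$, let $f_c(y)$ be the fraction of the cell's vertices with $y_\ell=y$ that belong to $X_c$. Set $f_c=0$ outside $S_{c_\ell}$. These functions satisfy the assumptions of Lemma 8. The averages of $\Psi$ and $\hat\Psi$ over the cells are $\Psi_\ell(X)$ and $\hat\Psi_\ell(X)$. So (7) never holds.

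*Yes-instances.* In $w^{\ell+1}$, set to zero the weights of the colors whose index $c_{\ell+1}$ is not planted. The result is isomorphic to $\hat w^\ell$, because the planted sets and the nonempty sets $S'$ are two partitions of $\mathcal U$ into $d|B|$ equal parts. The test does not need to know this isomorphism. By monotonicity and (6),
$$U(w^{\ell+1})\ge U(\hat w^\ell)\ge U(w^\ell)+\mathbb E\big[(\hat\Psi_\ell-\Psi_\ell)(X(w^\ell))\big]-1/Q .$$
Sum over $\ell\in[Q]$ and use $0\le U\le1$. For some $\ell$, the expectation on the right is at most $2/Q$.

The blocks of the colors with $c_1,\dots,c_\ell$ planted partition the vertex set. So the optimum of $w^\ell$ is at least $1-1/Q$. The left side of (7) therefore has expectation at least
$$\alpha(1-1/Q)-2K/Q\ge4\beta .$$
It never exceeds $1$, so (7) holds with probability at least $\beta$.

The test runs in polynomial time, never accepts a no-instance, and accepts a yes-instance with constant probability. Hence NP = RP. ∎
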